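\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qh}{\widehat{\mathcal{Q}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sch}{\widehat{\mathcal{S}}}
\newcommand{\Herm}{\mathcal{H}}
\newcommand{\tr}{^{T}}
\DeclareMathOperator{\spec}{\sigma}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short spectral analysis of a coupled block preconditioner\\
       for the Stokes--Darcy equations}
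\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the coupled block preconditioner of Chao and Li for the double
saddle-point systems that come from the Marker-and-Cell discretization of the
Stokes--Darcy equations.  They determined the preconditioned matrix and its
spectrum, assuming that the Darcy block, the first Schur complement and the
preconditioner are nonsingular.  We give a shorter proof of their theorem
under the same assumptions.  The system matrix and the preconditioner have the
same unit upper factor in their block $LU$ factorizations.  This factor
cancels, and the eigenvalues can be read from the diagonal blocks of two
triangular matrices.  We also give a short proof of their theorem on the
inexact preconditioner.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A free fluid in contact with a porous medium is commonly modelled by the
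Stokes--Darcy equations.  Their Marker-and-Cell (MAC) discretization
\cite{ShiueOngLai2018} produces a linear system for the Darcy potential, the
Stokes velocity and the Stokes pressure, with the nonsymmetric double
saddle-point matrix
\begin{equation}\label{eq:K}
  \K=\begin{bmatrix} A_d & G\tr & 0\\ G & -A_s & B\tr\\ 0 & B & 0\end{bmatrix}.
\end{equation}
Greif and He \cite{GreifHe2023} derived block preconditioners for $\K$ from
its block $LU$ factorization.  These require approximations of both Schur
complements,
\begin{equation}\label{eq:schurs}
  \Sc_1=A_s+GA_d^{-1}G\tr,\qquad \Sc_2=B\Sc_1^{-1}B\tr .
\end{equation}
To avoid approximating $\Sc_2$, Chao and Li \cite{ChaoLi2026} adapted a
construction of Bakrani Balani, Hajarian and Bergamaschi
\cite{BakraniBalani2023} and proposed
\begin{equation}\label{eq:Q}
  \Q_\alpha=\begin{bmatrix}A_d & G\tr & 0\\ 0 & \Sc_1 & -B\tr\\
    0 & B & \alpha I\end{bmatrix},\qquad \alpha>0 .
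\end{equation}

Their main result \cite[Thms.~8 and~9]{ChaoLi2026} assumes that $A_d$ and
$\Sc_1$ are nonsingular and that $-\alpha$ is not in the spectrum
$\spec(\Sc_2)$.  It gives $\K\Q_\alpha^{-1}$ explicitly and shows that its
eigenvalues are $1$, $-1$ and the numbers $\theta/(\theta+\alpha)$ with
$\theta\in\spec(\Sc_2)$, together with their multiplicities.  Their proof, the
only one known to us, writes $\Q_\alpha^{-1}$ in block form and solves a pair
of matrix equations for the last block row of $\K\Q_\alpha^{-1}$.  It
evaluates the determinant of the trailing $2\times2$ block of $\Q_\alpha$ in
two ways to settle invertibility.  The Schur complement $\Sc_2$ is then
recovered in the last diagonal block by the Sherman--Morrison--Woodbury
formula, and the spectral mapping theorem finishes the argument.

This paper replaces those computations by one observation: $\Q_\alpha$ has
the same unit upper block $LU$ factor as $\K$ (Lemma~\ref{lem:factor}).  Hence
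$\K\Q_\alpha^{-1}$ is the quotient of two block lower triangular matrices,
whose diagonal blocks are
\[
  A_d,\ -\Sc_1,\ \Sc_2
  \qquad\text{and}\qquad
  A_d,\ \Sc_1,\ \Sc_2+\alpha I .
\]
The invertibility criterion and the three groups of eigenvalues follow at
once, and a one-line identity gives the remaining formulas
(Theorem~\ref{thm:main}).  For a nonsingular inexact preconditioner, two block
column operations yield \cite[Thm.~16]{ChaoLi2026} and, in addition, the
dimension of the eigenspace for $-1$ (Theorem~\ref{thm:inexact}).  No lemma
or theorem of \cite{ChaoLi2026} is used in the proofs.

The tools are classical.  Cancelling a block $LU$ factor is the mechanism
behind the ideal triangular preconditioners of Murphy, Golub and Wathen
\cite{MurphyGolubWathen2000} and Ipsen \cite{Ipsen2001}.  Greif and He use it
for $\K$, and the factorization of $\K$ below is theirs.  For a zero $(2,2)$
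block, Aslani, Najafi Kalyani and Salkuyeh \cite{Aslani2026} design a
preconditioner by placing parameters in the block $LU$ factors.
Preconditioning by regularization of the constraint block goes back at least
to Axelsson \cite{Axelsson1979}, and eigenvalues of the form
$\theta/(\theta+\alpha)$ are familiar from the $2\times2$ case; see, for
example, \cite{CaoDuNiu2014}.  Our one-line identity is the push-through
identity \cite{HendersonSearle1981}, and the formula it gives for the
augmented Schur complement is standard in the augmented Lagrangian literature
\cite{GolubGreif2003,BenziOlshanskii2006}.  What we add is the common factor
of $\K$ and $\Q_\alpha$ and the shorter analysis.

Section~\ref{sec:system} fixes the assumptions, and Section~\ref{sec:precond}
gives the two factorizations.  The spectral results are proved in
Section~\ref{sec:spectral}, and Section~\ref{sec:conclusions} concludes.

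\section{The algebraic system}
\label{sec:system}

Let the blocks of \eqref{eq:K} be real matrices of sizes
\[
  A_d\in\R^{n_1\times n_1},\qquad A_s\in\R^{n_2\times n_2},\qquad
  G\in\R^{n_2\times n_1},\qquad B\in\R^{n_3\times n_2}.
\]
Throughout, as in \cite[Sec.~5]{ChaoLi2026}, \emph{$A_d$ and $\Sc_1$ are
nonsingular and $\alpha>0$}.  We write $\theta_1,\dots,\theta_{n_3}$ for the
eigenvalues of $\Sc_2$, repeated according to algebraic multiplicity, and put
\[
  \Sc_\alpha=\Sc_2+\alpha I,\qquad R=\alpha\Sc_1+B\tr B .
\]
For the MAC scheme with $n\times n$ cells in each subdomain, $n_1=n_3=n^2$ and
$n_2=2n^2-n$.  In that case $A_d$ is symmetric positive definite and $B$ has
full row rank \cite[Sec.~3]{GreifHe2023}, but our two theorems need neither
property.

\section{Block preconditioning}
\label{sec:precond}

The first of the following factorizations is that of
\cite[Sec.~4]{GreifHe2023}, where $\M_3$ serves as an ideal preconditioner.
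The second is the basis of our proof.

\begin{lemma}\label{lem:factor}
We have $\K=\M_3U$ and $\Q_\alpha=\N_\alpha U$, where
\[
  \M_3=\begin{bmatrix}A_d&0&0\\ G&-\Sc_1&0\\ 0&B&\Sc_2\end{bmatrix},\qquad
  \N_\alpha=\begin{bmatrix}A_d&0&0\\ 0&\Sc_1&0\\
     0&B&\Sc_\alpha\end{bmatrix},\qquad
  U=\begin{bmatrix}I&A_d^{-1}G\tr&0\\ 0&I&-\Sc_1^{-1}B\tr\\
     0&0&I\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Multiply out.  Only three blocks involve a sum.  By \eqref{eq:schurs}, the
$(2,2)$ block of $\M_3U$ is $GA_d^{-1}G\tr-\Sc_1=-A_s$, and the $(3,3)$ blocks
of $\M_3U$ and $\N_\alpha U$ are $-\Sc_2+\Sc_2=0$ and
$-\Sc_2+\Sc_\alpha=\alpha I$.
\end{proof}

\section{Spectral analysis}
\label{sec:spectral}

\subsection{The exact preconditioner}

With the MAC dimensions, the next statement contains Theorems~8 and~9 of
\cite{ChaoLi2026} in full, along with the invertibility criterion of their
Lemma~5.

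\begin{theorem}[Chao and Li]\label{thm:main}
The matrix $\Q_\alpha$ is nonsingular if and only if
$-\alpha\notin\spec(\Sc_2)$.  In that case the following hold.
\begin{enumerate}
\item[(i)] The characteristic polynomial of $\Q_\alpha^{-1}\K$ is
  \begin{equation}\label{eq:charpoly}
    (\lambda-1)^{n_1}(\lambda+1)^{n_2}\prod_{i=1}^{n_3}(\lambda-\mu_i),
    \qquad \mu_i=\frac{\theta_i}{\theta_i+\alpha}.
  \end{equation}
  No $\mu_i$ is $1$, so the eigenvalue $1$ has algebraic multiplicity exactly
  $n_1$.  If $\Sc_2$ is nonsingular, no $\mu_i$ is $0$.
\item[(ii)] The matrix $R$ is nonsingular,
  $BR^{-1}B\tr=\Sc_2(\Sc_2+\alpha I)^{-1}$, and
  \begin{equation}\label{eq:KQinv}
    \K\Q_\alpha^{-1}=\begin{bmatrix} I & 0 & 0\\ GA_d^{-1} & -I & 0\\
      0 & \alpha BR^{-1} & BR^{-1}B\tr\end{bmatrix}.
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:factor},
$\det\Q_\alpha=\det A_d\,\det\Sc_1\,\det\Sc_\alpha$, which gives the
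criterion.  When it holds, $U$ cancels, and division of the two triangular
factors gives
\begin{equation}\label{eq:quotient}
  \K\Q_\alpha^{-1}=\M_3\N_\alpha^{-1}
  =\begin{bmatrix} I & 0 & 0\\ GA_d^{-1} & -I & 0\\
     0 & \alpha\Sc_\alpha^{-1}B\Sc_1^{-1} & \Sc_2\Sc_\alpha^{-1}\end{bmatrix}.
\end{equation}
This matrix is similar to $\Q_\alpha^{-1}\K$.  In a basis of $\C^{n_3}$ that
makes $\Sc_2$ triangular, $\Sc_2\Sc_\alpha^{-1}$ is triangular with diagonal
entries $\mu_i$.  This proves \eqref{eq:charpoly}, and the rest of (i) is
clear from the formula for $\mu_i$ and $\alpha\neq0$.

For (ii), the definitions of $R$ and $\Sc_2$ give
\begin{equation}\label{eq:push}
  B\Sc_1^{-1}R=\alpha B+\Sc_2B=\Sc_\alpha B .
\end{equation}
If $Rx=0$, then $Bx=0$ by \eqref{eq:push}, so $\alpha\Sc_1x=0$ and $x=0$.
Thus $R$ is nonsingular, and \eqref{eq:push} reads
$BR^{-1}=\Sc_\alpha^{-1}B\Sc_1^{-1}$.  Hence
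$BR^{-1}B\tr=\Sc_\alpha^{-1}\Sc_2=\Sc_2\Sc_\alpha^{-1}$, and
\eqref{eq:quotient} is \eqref{eq:KQinv}.
\end{proof}

\begin{remark}
The three groups in \eqref{eq:charpoly} need not be disjoint, since
$\mu_i=-1$ when $\theta_i=-\alpha/2$.  The multiplicities then add, and the
union of spectra in \cite[Thm.~9]{ChaoLi2026} is to be read in this sense.
\end{remark}

\subsection{Localization and clustering}

For completeness we deduce the bounds of \cite[Thm.~11 and
Prop.~12]{ChaoLi2026}; here the argument is essentially theirs.  Put
$\theta_{\min}=\min_i|\theta_i|$ and $\Herm(M)=\tfrac12(M+M\tr)$.

\begin{corollary}\label{cor:cluster}
Under either of the following hypotheses $\Q_\alpha$ is nonsingular, and the
stated bounds hold for all $i$.
\begin{enumerate}
\item[(i)] If $0<\alpha\le\theta_{\min}/2$, then
  $|1-\mu_i|\le2\alpha/\theta_{\min}$.
\item[(ii)] If $\Herm(\Sc_1)$ is positive definite and $B$ has full row rank,
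  then $|\mu_i-\tfrac12|<\tfrac12$ and
  $|1-\mu_i|\le\alpha/\sqrt{\theta_{\min}^2+\alpha^2}<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $|\theta_i+\alpha|\ge\theta_{\min}/2>0$.  In case (ii),
$Z=\Sc_1^{-1}B\tr$ has full column rank and $\Sc_2=Z\tr\Sc_1\tr Z$, so
$\Herm(\Sc_2)=Z\tr\Herm(\Sc_1)Z$ is positive definite.  Thus
$\Real\theta_i>0$, which gives $|\theta_i-\alpha|<|\theta_i+\alpha|$ and
$|\theta_i+\alpha|^2\ge\theta_{\min}^2+\alpha^2>\alpha^2$.  In both cases
Theorem~\ref{thm:main} applies, and the bounds follow from
\[
  1-\mu_i=\frac{\alpha}{\theta_i+\alpha},\qquad
  \mu_i-\frac12=\frac{\theta_i-\alpha}{2(\theta_i+\alpha)} .\qedhere
\]
\end{proof}

\subsection{The inexact preconditioner}

Let $\Qh_\alpha$ be the matrix \eqref{eq:Q} with $\Sc_1$ replaced by any
$\Sch_1\in\R^{n_2\times n_2}$, and set
\[
  E=\Sc_1-\Sch_1,\qquad
  P(\lambda)=(\lambda+1)\Big(\lambda\Sch_1+\frac{\lambda-1}{\alpha}B\tr B\Big)
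             +\lambda E .
\]
Parts (i)--(iii) of the next theorem contain \cite[Thm.~16]{ChaoLi2026}.
Part (iv) comes from the same proof.

\begin{theorem}\label{thm:inexact}
Suppose that $\Qh_\alpha$ is nonsingular.  Then $\Qh_\alpha^{-1}\K$ has the
following properties.
\begin{enumerate}
\item[(i)] Its eigenvalue $1$ has algebraic multiplicity at least $n_1$.
\item[(ii)] It has the eigenvalue $0$ if and only if $\Sc_2$ is singular.
\item[(iii)] A number $\lambda\notin\{0,1\}$ is an eigenvalue if and only if
  $P(\lambda)$ is singular.  For a unit vector $y\in\ker P(\lambda)$,
  \begin{equation}\label{eq:quadratic}
    (\hat s+\gamma)\lambda^2+(\hat s+\varepsilon)\lambda-\gamma=0,\qquad
    \hat s=y^*\Sch_1y,\quad \gamma=\frac{\|By\|^2}{\alpha},\quad
    \varepsilon=y^*Ey .
  \end{equation}
  If $E=0$, the left side is
  $(\lambda+1)\big((\hat s+\gamma)\lambda-\gamma\big)$.
\item[(iv)] $\dim\ker(\Qh_\alpha^{-1}\K+I)=n_2-\rank(E)$.
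\end{enumerate}
\end{theorem}

\begin{proof}
The first $n_1$ rows of
\[
  \lambda\Qh_\alpha-\K=\begin{bmatrix}
    (\lambda-1)A_d & (\lambda-1)G\tr & 0\\
    -G & \lambda\Sch_1+A_s & -(\lambda+1)B\tr\\
    0 & (\lambda-1)B & \lambda\alpha I\end{bmatrix}
\]
carry the factor $\lambda-1$, so $(\lambda-1)^{n_1}$ divides the determinant.
This is (i).  Part (ii) holds because
$\det\K=\det A_d\,\det(-\Sc_1)\,\det\Sc_2$ by Lemma~\ref{lem:factor}.

Now let $\lambda\notin\{0,1\}$.  From the second block column subtract the
first times $A_d^{-1}G\tr$ and the third times
$\frac{\lambda-1}{\lambda\alpha}B$.  The $(1,2)$ and $(3,2)$ blocks become
zero, and the $(2,2)$ block becomes
\[
  \lambda\Sch_1+\Sc_1+\frac{\lambda^2-1}{\lambda\alpha}B\tr B
  =\lambda^{-1}P(\lambda).
\]
Since $(\lambda-1)A_d$ and $\lambda\alpha I$ are nonsingular, the null vectors
of the resulting matrix are the vectors $(0,y,0)$ with $P(\lambda)y=0$.  So
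$\lambda\Qh_\alpha-\K$ and $P(\lambda)$ have the same nullity.  Expanding
$y^*P(\lambda)y=0$ completes (iii), and $P(-1)=-E$ gives (iv).
\end{proof}

\begin{remark}
The approximation in \cite[Sec.~6]{ChaoLi2026} changes only the $n\times n$
interface block of $\Sc_1$, so $\rank(E)\le n$.  If the resulting $\Qh_\alpha$
is nonsingular, part (iv) shows that at least $2n^2-2n$ eigenvalues are
exactly $-1$, however large $\|E\|_2$ is.  The perturbation bound of
\cite[Cor.~17]{ChaoLi2026} is derived there from the scalar equation
\eqref{eq:quadratic}, and that derivation applies unchanged.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

Relative to the factorization $\K=\M_3U$, the coupled preconditioner leaves
$U$ untouched and makes three changes in the lower factor.  It drops $G$,
which has no effect on the eigenvalues.  It reverses the sign of $\Sc_1$,
which produces the eigenvalue $-1$.  It shifts $\Sc_2$ by $\alpha I$, which
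produces the eigenvalues $\theta_i/(\theta_i+\alpha)$.

The proofs of Lemma~\ref{lem:factor} and Theorem~\ref{thm:main} never use that
$G\tr$ and $B\tr$ are the transposes of $G$ and $B$.  Under the same
nonsingularity assumptions, both therefore hold with arbitrary matrices of the
same sizes in place of $G\tr$ and $B\tr$.  For the exact preconditioner, this
confirms the extension to other double saddle-point systems that is
anticipated in \cite[Sec.~8]{ChaoLi2026}.

\begin{thebibliography}{99}

\bibitem{Aslani2026}
H.~Aslani, M.~Najafi Kalyani and D.~K. Salkuyeh.
A parameterized block LU preconditioning for double saddle point problems.
arXiv:2609.12615, 2026.

\bibitem{Axelsson1979}
O.~Axelsson.
Preconditioning of indefinite problems by regularization.
\emph{SIAM J. Numer. Anal.}, 16:58--69, 1979.

\bibitem{BakraniBalani2023}
F.~Bakrani Balani, M.~Hajarian and L.~Bergamaschi.
Two block preconditioners for a class of double saddle point linear systems.
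\emph{Appl. Numer. Math.}, 190:155--167, 2023.

\bibitem{BenziOlshanskii2006}
M.~Benzi and M.~A. Olshanskii.
An augmented Lagrangian-based approach to the Oseen problem.
\emph{SIAM J. Sci. Comput.}, 28:2095--2113, 2006.

\bibitem{CaoDuNiu2014}
Y.~Cao, J.~Du and Q.~Niu.
Shift-splitting preconditioners for saddle point problems.
\emph{J. Comput. Appl. Math.}, 272:239--250, 2014.

\bibitem{ChaoLi2026}
Z.~Chao and T.~Li.
An efficient coupled block preconditioner for the Marker-and-Cell
discretization of the Stokes--Darcy equations.
arXiv:2610.34692, 2026.

\bibitem{GolubGreif2003}
G.~H. Golub and C.~Greif.
On solving block-structured indefinite linear systems.
\emph{SIAM J. Sci. Comput.}, 24:2076--2092, 2003.

\bibitem{GreifHe2023}
C.~Greif and Y.~He.
Block preconditioners for the Marker-and-Cell discretization of the
Stokes--Darcy equations.
\emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.  arXiv:2208.12357.

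\bibitem{HendersonSearle1981}
H.~V. Henderson and S.~R. Searle.
On deriving the inverse of a sum of matrices.
\emph{SIAM Rev.}, 23:53--60, 1981.

\bibitem{Ipsen2001}
I.~C.~F. Ipsen.
A note on preconditioning nonsymmetric matrices.
\emph{SIAM J. Sci. Comput.}, 23:1050--1051, 2001.

\bibitem{MurphyGolubWathen2000}
M.~F. Murphy, G.~H. Golub and A.~J. Wathen.
A note on preconditioning for indefinite linear systems.
\emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{ShiueOngLai2018}
M.-C. Shiue, K.~C. Ong and M.-C. Lai.
Convergence of the MAC scheme for the Stokes/Darcy coupling problem.
\emph{J. Sci. Comput.}, 76:1216--1251, 2018.

\end{thebibliography}

\end{document}
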